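# CONVERGENCE OF LEVEL-SET DESCENT WITH GEOMETRIC CONSTRAINTS AND A SMOOTHED INTERFACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level-set methods for shape optimisation turn the shape derivative into a scalar speed field, project this field so that a forbidden region is respected, and move the shape with a Hamilton-Jacobi equation. The iterates form corners and change their topology, so that the usual convergence proofs do not apply. We show that the method with Armijo steps reaches every stationarity tolerance, after a number of iterations that is bounded independently of the forbidden region. This holds in all dimensions $n\ge2$ for costs that are continuously differentiable in the level-set function, such as the compliance with an ersatz material and a smoothed Heaviside function. The speeds may lie in $\mathrm H^s$, $s>n/2+1$, or in a fixed finite-element space. We assume that the Hamilton-Jacobi equation is solved exactly and that the initial gradient is continuous almost everywhere. Under the same assumptions, the projected gradient flow exists for all times and satisfies the energy identity. Both results follow from a compactness theorem: among level-set functions reached by paths of bounded length, uniform convergence implies weak convergence of $|\nabla u|$, however often the speed changes its sign. An example shows that the descent can stall if the interface is not smoothed.

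**2020 Mathematics Subject Classification.** 49Q10, 49L25, 35F21, 65K10.

**Keywords and phrases:** Shape Optimisation, Level-Set Method, Geometric Constraints, Armijo Rule, Gradient Flow, Strict Convergence

## Introduction

Since the work of Allaire, Jouve and Toader [1] and of Wang, Wang and Guo [18], the level-set method [16] has been a standard tool in shape optimisation. In each iteration, the shape derivative is represented by a speed field $F$ in a Hilbert space [3, 8]. The level-set function $u$ is then evolved by $\partial_tu=F|\nabla u|$ for a time chosen by a line search. Kraft [14] compares four ways of keeping such an iteration out of a *forbidden region*, and proves that two of them agree to first order in a single step. In his experiments, projecting the speed in the Hilbert space is the most robust strategy, while projecting the shape can get stuck. This raises the question whether the robust strategy can be guaranteed to approach stationarity.

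We answer it for the form of the method in which the characteristic function of the shape is replaced by a smoothed Heaviside function of $u$, as in [6, 18, 19]. The shape derivative is then
$$dJ(u;F)=\int_D f_u\,F\,|\nabla u|\,dx .$$
Smoothing makes the density $f_u$ depend continuously on $u$. It does not help with the factor $|\nabla u|$, which represents the surface measure of the level sets. The equation propagates only a Lipschitz bound, and this alone gives no more than lower semicontinuity of the surface measure. Moreover, the speed changes its sign in space and from step to step. Ever finer wrinkles and cracks could therefore conceivably keep the gradient large while the step lengths collapse.

We show that this does not happen. Suppose that the speeds are Lipschitz continuous with locally equicontinuous gradients outside a closed null set, and that the initial gradient is continuous almost everywhere. Then $u\mapsto|\nabla u|$ is weakly continuous on the set of functions reachable by paths of bounded length (Theorem 4.2). For continuously differentiable costs and exact evolution steps, this has two consequences. First, the projected gradients of the Armijo method satisfy $\liminf_k\|F_k\|=0$, with an iteration bound that is independent of the forbidden region (Theorem 4.4). Second, the projected gradient flow exists globally, satisfies the energy identity and is a limit of the explicit scheme (Theorem 4.6). We make no assumptions about the regularity or topology of the iterates.

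The closest convergence theorem that we know is due to Deckelnick, Herbert and Hinze [10]. They prove that the shape derivatives tend to zero for $\mathrm W^{1,\infty}$-steepest descent with a semilinear state equation. Their shapes are sharp, but they are bi-Lipschitz images of a reference domain, so the topology is fixed. Additive updates of a level-set function, as in [17], do not involve the factor $|\nabla u|$. In continuous time, Cardaliaguet and Ley [4] study the energy of a shape flow that obeys a comparison principle. Global weak solutions are also known for sign-changing speeds that depend on the enclosed set [2], and for positive speeds that depend on the surface measure [5]. Our speeds depend on the surface measure and change their sign. Weak convergence of $|\nabla u|$ was proved for approximations of mean curvature flow by Evans and Spruck [11] and by De Philippis and Laux [9]. Those arguments use control of the mean curvature, which we do not have. We are not aware of an earlier convergence theorem for Hamilton-Jacobi descent in the present generality.

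Section 1 collects the facts about the level-set equation that we need, and Section 2 describes the descent method. The main work is in Section 3, where we construct balls on which all level sets are almost parallel. We derive the three theorems in Section 4 and discuss their limits in Section 5.

## 1. Background

Throughout, $n\ge2$ and the hold-all domain $D\subset\mathbb R^n$ is open and bounded. A Lipschitz function $u\colon\mathbb R^n\to\mathbb R$ describes the shape $\{u>0\}$.

### 1.1. The Level-Set Equation

A *speed field* is a Lipschitz function on $\mathbb R^n$ with compact support. Let $F(t,\cdot)$ be speed fields that depend piecewise continuously on $t$, and write $L(t)=\operatorname{Lip}F(t,\cdot)$. For Lipschitz data at time $s$, the equation
$$\partial_tu=F(t,x)\,|\nabla u| \tag{1}$$
has a unique viscosity solution. It is Lipschitz continuous on bounded time intervals and satisfies (1) almost everywhere. If $\tilde u$ has the same data and the speed $\tilde F$, then
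$$\operatorname{Lip}u(t)\le e^{\int_s^tL\,d\tau}\operatorname{Lip}u(s),\qquad \|u(t)-\tilde u(t)\|_\infty\le\sup_{[s,t]}\operatorname{Lip}u\cdot\int_s^t\|F-\tilde F\|_\infty\,d\tau . \tag{2}$$
For non-decreasing Lipschitz $\theta$, the function $\theta\circ u$ solves (1) as well, and $-u$ solves it with the speed $-F$. See [12] and [2] for this theory.

If $F$ does not depend on time, we denote the solution operator by $S^F_t$. Call a path *admissible* if $\dot X=-F(X)\,a$ for a measurable control with $|a|\le1$. The sign of $F$ is constant along such a path. With our sign convention, the Hopf-Lax formula of [13] reads
$$S_t^Fu(x)=\begin{cases}\max u(X(0))&\text{if }F(x)\ge0,\\ \min u(X(0))&\text{if }F(x)\le0,\end{cases} \tag{3}$$
where $X$ runs through the admissible paths with $X(t)=x$.

**Definition 1.1.** An *evolution* is a solution of (1) on a compact time interval whose speed is piecewise constant in time, with finitely many pieces. We call the pieces *steps*.

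### 1.2. Generalised Gradients and Convexity

Clarke's generalised gradient $\partial u(x)$ is the convex hull of all limits of $\nabla u(x_j)$ with $x_j\to x$. The points $x_j$ may be required to avoid any given null set (Theorem 2.5.1 in [7]). If a function that is differentiable at $x$ touches $u$ there from above or below, then its gradient belongs to $\partial u(x)$.

We also need a convexity test. Let $\Psi$ be $\mathrm C^2$ near the unit sphere. Then $p\mapsto|p|\,\Psi(p/|p|)$, extended by zero at the origin, is convex provided that
$$\Psi(\nu)-\nu\cdot\nabla\Psi(\nu)+D^2\Psi(\nu)[\nu',\nu']\ge0\quad\text{for all orthonormal }\nu,\nu'. \tag{4}$$
Indeed, this expression is its second derivative at $\nu$ in the direction $\nu'$, and its Hessian annihilates $\nu$. This gives convexity on segments that avoid the origin, and the remaining segments follow by continuity.

## 2. Steepest Descent with Projected Speeds

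Let us first specify the speeds and the initial function $u_0$.

**Assumption 2.1.** $\mathcal H$ is a Hilbert space of speed fields supported in a fixed ball, with norm $\|\cdot\|$ and
$$\|F\|_\infty+\operatorname{Lip}F\le C_{\mathcal H}\|F\| .$$
There is a closed null set $Z$ such that all $F\in\mathcal H$ are $\mathrm C^1$ outside $Z$, and $\{\nabla F:\|F\|\le1\}$ is equicontinuous on compact subsets of $\mathbb R^n\setminus Z$. The function $u_0$ is Lipschitz continuous, and $\partial u_0(x)$ is a singleton for almost every $x$.

For a Lipschitz domain, one may take $\mathrm H^s(D)$ with $s>n/2+1$ and a fixed extension operator. Any space of continuous finite elements on a fixed mesh is also allowed, with the $\mathrm H^1$ product of [14] or any other inner product. The condition on $u_0$ holds for $\mathrm C^1$ functions and for finite-element functions. By semiconcavity, it also holds for the signed distance function of any set whose boundary has measure zero.

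**Assumption 2.2.** The cost $J\colon\mathrm C(\overline D)\to\mathbb R$ is bounded from below and Fréchet differentiable. Its derivative has the form $J'(u)v=\int_Df_uv\,dx$, where $u\mapsto f_u$ is continuous from $\mathrm C(\overline D)$ to $\mathrm L^1(D)$.

The typical case is $J(u)=j(\rho)$ with $\rho=\chi(u)$. Here $\chi$ is a *smoothed Heaviside function*, i. e., a non-decreasing $\mathrm C^1$ function with limits $0$ and $1$.

For instance, let $y_\rho$ be the displacement of a partly clamped elastic body $D$ with Hooke tensor $(\alpha+(1-\alpha)\rho)A$, where $0<\alpha<1$. Let $j$ be the compliance plus $\lambda\int_D\rho\,dx$. The map $\rho\mapsto y_\rho$ is smooth from $\mathrm L^\infty$ to $\mathrm H^1$, so Assumption 2.2 holds with
$$f_u=\big(\lambda-(1-\alpha)A\,\epsilon(y_\rho):\epsilon(y_\rho)\big)\,\chi'(u).$$
Other examples are least-squares costs of bounded linear inverse problems on $\mathrm L^2(D)$ and, if $0<\chi<1$, the data term of the Chan-Vese model [6].

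The *shape gradient* $G(u)\in\mathcal H$ of a Lipschitz function $u$ is defined by
$$\langle G(u),H\rangle=\int_Df_u\,H\,|\nabla u|\,dx\qquad\text{for all }H\in\mathcal H. \tag{5}$$

**Lemma 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $u$ solve (1) with piecewise continuous speeds $F(t)\in\mathcal H$. Then*
$$J(u(t))-J(u(s))=\int_s^t\langle G(u(\tau)),F(\tau)\rangle\,d\tau .$$

*Proof.* The function $\tau\mapsto J(u(\tau))$ is Lipschitz continuous. For almost every $\tau$, the difference quotients of $u$ in time converge boundedly and almost everywhere to $F(\tau)|\nabla u(\tau)|$. Fréchet differentiability and dominated convergence then identify the derivative of $J(u(\tau))$ with the integrand. □

We describe the constraint by a closed convex cone $\mathcal K\subset\mathcal H$ of allowed speeds. For a closed forbidden region $B\subset\overline D$, the choice
$$\mathcal K=\{F\in\mathcal H: F=0\text{ on }B\}$$
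corresponds to Algorithm 1 of [14]. One can also require only $F\le0$ on $B$, which lets the shape retreat from $B$. In both cases, (3) shows that $u$ cannot increase on $B$, so feasible shapes stay feasible. Algorithm 4 of [14] corresponds to $\mathcal K=\mathcal H$ and the cost $j(\mathbf 1_{D\setminus B}\,\chi(u))$.

Let $V(u)$ be the projection of $-G(u)$ onto $\mathcal K$. As for every projection onto a closed convex cone,
$$\langle G(u),V(u)\rangle=-\|V(u)\|^2,\qquad\langle G(u),H\rangle\ge-\|V(u)\|\,\|H\|\quad\text{for }H\in\mathcal K. \tag{6}$$
Thus $V(u)=0$ exactly when $\mathcal K$ contains no descent direction, and we then call $u$ *stationary*.

---

**Algorithm 1** Descent step with a projected speed and the Armijo rule.

**Require:** the current function $u_k$ and a fixed $\gamma\in(0,1)$

1. $F_k\leftarrow V(u_k)$
2. $t_k\leftarrow$ the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $J(S^{F_k}_tu_k)\le J(u_k)-\gamma t\|F_k\|^2$
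3. $u_{k+1}\leftarrow S^{F_k}_{t_k}u_k$

---

## 3. Alignment of the Level Sets

Where all gradients point in almost the same direction, $|\nabla u|$ is almost linear in $\nabla u$ and behaves well under weak limits. We measure this as follows.

**Definition 3.1.** A Lipschitz function $u$ is *$\eta$-aligned* on a ball $Q$ if there is a unit vector $e$ such that $|\nabla u|-e\cdot\nabla u\le\eta$ almost everywhere in $Q$.

This inequality is a closed convex constraint on the gradient. It therefore passes to uniform limits of equi-Lipschitz functions, also if the balls and directions vary and converge. Together with (2), this will allow us to mollify the speeds.

We begin with a comparison with moving balls.

**Lemma 3.2.** *Let $u$ be an evolution on $[t_0,T]$, and set*
$$\xi(t)=\int_{t_0}^tF(\tau,0)\,d\tau,\qquad\ell(t)=\int_{t_0}^tL(\tau)\,d\tau .$$
*Suppose that $R(t)=R_0+\xi(t)-10\ell(t)$ is non-negative and that $\overline B_{R(t)}(y)\subset B_{10}(0)$ for all $t$. Then the minimum of $u(t)$ over $\overline B_{R(t)}(y)$ is non-decreasing in $t$. Under the same conditions on $R(t)=R_0-\xi(t)-10\ell(t)$, the maximum is non-increasing.*

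*Proof.* By symmetry, it suffices to prove the first claim within one step. There, $\mu=\dot R$ is constant and $F\ge\mu$ on $B_{10}(0)$. Let $x$ lie in the ball at the later of two times.

If $\mu>0$, a radial path from the earlier ball to $x$ is admissible, and (3) gives the claim. If $\mu\le0$, then $x$ lies in the earlier ball. For $F(x)\ge0$, we use the constant path. For $F(x)<0$, every admissible path ending in $x$ has speed at most $|\mu|$ while it is in $B_{10}(0)$. It therefore starts in the earlier ball, and (3) applies again. □

For smooth speeds, the *characteristics* of (1) are the solutions of
$$\dot X=-F(t,X)\,\nu,\qquad\dot P=|P|\,\nabla F(t,X),\qquad\nu=P/|P| , \tag{7}$$
with $P\neq0$. Note that $|\dot\nu|\le L$. The next statement is a form of Pontryagin's principle. We include the proof because our data are only Lipschitz continuous.

**Lemma 3.3.** *Let $F$ be a smooth speed field, $u$ be Lipschitz continuous and $v=S_t^Fu$. For almost every $x$ with $\nabla v(x)\ne0$, the characteristic with $(X,P)(t)=(x,\nabla v(x))$ satisfies $P(0)\in\partial u(X(0))$.*

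*Proof.* On $\{F=0\}$ we have $v=u$. Hence $\nabla v=\nabla u$ and $\nabla F=0$ almost everywhere on this set, and the characteristic is constant. By symmetry, it remains to consider a point of differentiability with $F(x)>0$.

Let $X$ be a maximising path in (3), with control $a$. Let $\Phi_s$ be the flow of $-F(\cdot)\,a$ from time $s$ to time $t$, and set $P(s)=D\Phi_s(X(s))^{\mathsf T}\nabla v(x)$. Then $P\ne0$ and $\dot P=(a\cdot P)\nabla F(X)$. By (3), the function $v\circ\Phi_0$ touches $u$ from above at $X(0)$. Thus $P(0)\in\partial u(X(0))$.

Again by (3), every admissible path that starts at $X(0)$ ends at a point where $v\ge v(x)$. Let $s$ be a Lebesgue point of $a$, and replace $a$ by a unit vector $a'$ on $[s-\varepsilon,s]$. The value of $v$ at the end point changes by
$$\varepsilon F(X(s))\,P(s)\cdot(a(s)-a')+o(\varepsilon).$$
This is non-negative for all $a'$, so $a=P/|P|$ almost everywhere. Hence $(X,P)$ solves (7). □

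At the beginning of a step, new gradients can emerge from corners. They are convex combinations of old ones, so convex bounds are preserved. This yields a maximum principle in the spirit of Bernstein's method.

**Lemma 3.4.** *Let $u$ be an evolution on $[t_1,T]$ with smooth speeds and $e^{\int_{t_1}^TL}\operatorname{Lip}u(t_1)\le1$. Let $\Sigma(t)$ be the support of $\nabla u(t)$. Let $N(t,x,p)$ be continuous with $N(t,x,0)=0$, and assume:*

1. *$N(t,x,\cdot)$ is convex whenever $x\in\Sigma(t)$.*
2. *Along characteristics with $|P|\le1$, the function $N(t,X,P)$ is Lipschitz continuous with derivative at most $\omega(t)$, where $\omega\ge0$ is integrable.*

*If $A\ge0$ and $N(t_1,x,\nabla u(t_1,x))\le A$ almost everywhere, then $N(T,x,\nabla u(T,x))\le A+\int_{t_1}^T\omega\,dt$ almost everywhere.*

*Proof.* We use induction over the steps. Suppose that the bound holds almost everywhere at the beginning $t'$ of a step. Then it holds for all $x$ and all $p\in\partial u(t',x)$. For $x\in\Sigma(t')$ this follows from continuity and convexity, and otherwise $p=0$.

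By Lemma 3.3, almost every non-zero gradient at the end of the step is joined to such a pair $(x,p)$ by a characteristic. We have $|P|\le1$ along it, by (2) and $|\dot P|\le L|P|$. Integrating the second hypothesis completes the induction. □

We now come to the central construction. Wherever the level sets have been displaced by a distance $r$, they are aligned on a nearby ball of comparable size. The constants must not depend on the total distance travelled back and forth. For this purpose, we evaluate a test function at the foot of the characteristic, a device from the pathwise viscosity theory of Lions and Souganidis [15].

**Lemma 3.5.** *For every $\eta>0$ there is $\kappa\in(0,1)$ with the following property. Let $u$ be an evolution on $[s,T]$ such that*
$$\operatorname{Lip}u(s)\le M,\qquad\int_s^TL\,dt\le\kappa,\qquad\Big|\int_s^TF(t,x_0)\,dt\Big|\ge r>0 .$$
*Then $u(T)$ is $\eta M$-aligned on a ball $B_{\kappa r}(z)$ with $|z-x_0|\le5r$.*

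*Proof.* Mollification does not increase $L$ and changes $r$ arbitrarily little, so we may assume that the speeds are smooth. After translating and scaling, $x_0=0$, $r=1$ and $M=1/2$. Let $h>0$ be small, and set $\delta=h^4$ and $\kappa=\delta/40$. Constants $C$ are independent of $h$ and of the evolution.

*Step 1: A starting time.* Increase $s$ to the last time at which $|\int_s^TF(t,0)\,dt|=1$. Replacing $(u,F)$ by $(-u,-F)$ if necessary, we may assume that the integral equals $1$. Then $\int_s^tF(\tau,0)\,d\tau\in[0,2]$ for all $t\in[s,T]$.

Let $t_0$ minimise $t\mapsto\int_s^t(F(\tau,0)-10L(\tau))\,d\tau$ on $[s,T]$. Since the minimum is non-positive, $\int_s^{t_0}F(\tau,0)\,d\tau\le\delta/4$. With $\xi$ and $\ell$ as in Lemma 3.2, we obtain on $[t_0,T]$ that
$$10\ell\le\xi\le2,\qquad10\ell\le\delta/4,\qquad a:=\xi(T)\in[1-\delta/4,1].$$
In particular, the first part of Lemma 3.2 can be used with $R_0=0$.

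*Step 2: Trapping the relevant level sets.* Let $c_1$ be the maximum of $u(t_0)$ over $\overline B_5(0)$. It is attained at a point $y_1=\sigma e$ with $|e|=1$ and $0\le\sigma\le5$. Set $x_2=(1+\delta)e$, and let $c_2$ be the maximum of $u(t_0)$ over $\overline B_4(x_2)$. This ball contains $y_1$, so $c_2\ge c_1$. Define
$$z=(\sigma-a+\delta/2)\,e,\qquad Q=B_{\delta/4}(z).$$
Then $|z|\le5$, $|z-y_1|=a-\delta/2$ and $|z-x_2|\le4-a-\delta/2$. Lemma 3.2, applied around $y_1$ and $x_2$, shows that
$$c_1\le u(T)\le c_2\quad\text{on }Q .$$

If $c_1=c_2$, we are done. Otherwise, $c_2$ is attained at a point $y_2\in\overline B_4(x_2)$ with $5<|y_2|\le5+\delta$. Expanding $|y_2-x_2|^2\le16$ gives
$$e\cdot y_2\ge\frac{9+(1+\delta)^2}{2(1+\delta)}\ge5-4\delta .$$
Hence $|y_2-5e|^2\le51\delta$, and so $|y_2-5e|\le8h^2$.

The truncation $v=\min(c_2,\max(c_1,u))$ is an evolution with the same speeds, and $v(T)=u(T)$ on $Q$. By Lemma 3.2, $v(t)$ equals $c_1$ on $\overline B_{5-\xi-10\ell}(0)$ and $c_2$ on $\overline B_{\xi-10\ell}(y_2)$. Every $x$ in the support $\Sigma(t)$ of $\nabla v(t)$ therefore satisfies
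$$|x|\ge5-\xi(t)-\delta/4,\qquad|x-5e|\ge\xi(t)-9h^2 . \tag{8}$$
If $Q$ meets $\Sigma(T)$, the first inequality forces $|z-(5-a)e|\le\delta/2$. Thus
$$|x-(5-a)e|\le\delta\qquad\text{for all }x\in Q\cap\Sigma(T). \tag{9}$$

*Step 3: A convex quantity.* Let $t_1$ be the last time in $[t_0,T]$ with $|\xi(t_1)-a|=h$, and set $\zeta=\xi-\xi(t_1)$. There is a sign $\varsigma\in\{-1,1\}$ such that
$$0\le\varsigma\zeta\le2h\quad\text{on }[t_1,T],\qquad\zeta(T)=\varsigma h .$$
For a number $R\ge3h$ that is fixed below, define
$$w=(5-\xi(t_1))e,\qquad W(y)=R^2+|y-w|^2,\qquad g(y)=2-\varsigma\,\frac{e\cdot(y-w)}{W(y)} .$$

Let $t\in[t_1,T]$ and $x\in\Sigma(t)$. The balls $B_{5-\xi}(0)$ and $B_\xi(5e)$ have radii at least $1/2$ and touch at $q=w-\zeta e$. Squaring (8) gives $|e\cdot(x-q)|\le|x-q|^2+9h^2$, and hence
$$|e\cdot(x-w)+\zeta|\le2|x-w|^2+17h^2\le2W(x).$$
This means that
$$\frac{|\zeta(t)|}{W(x)}\le g(x)\le4+\frac{|\zeta(t)|}{W(x)}\qquad\text{for }x\in\Sigma(t). \tag{10}$$

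We now consider
$$N(t,x,p)=|p|\,g\Big(x+\zeta(t)\frac p{|p|}\Big),\qquad N(t,x,0)=0 .$$
Differentiation shows that $|\nabla g|\le C/W$ and $|D^2g|\le CW^{-3/2}$, with $C$ independent of $R$. Since $|\zeta|\le2R/3$, it follows that $|D^2g|\le C_0/(RW(x))$ on $\overline B_{|\zeta|}(x)$, for an absolute constant $C_0\ge1$. We fix $R=3C_0h$.

Put $y=x+\zeta\nu$. By Taylor's formula and (10), the expression in (4) satisfies, for $x\in\Sigma(t)$,
$$g(y)-\zeta\,\nu\cdot\nabla g(y)+\zeta^2D^2g(y)[\nu',\nu']\ \ge\ g(x)-\frac{3C_0\zeta^2}{2RW(x)}\ \ge\ \frac{|\zeta|}{W(x)}\Big(1-\frac{3C_0h}R\Big)=0 .$$
So $N(t,x,\cdot)$ is convex for these $x$.

*Step 4: The estimate.* Along a characteristic, the point $Y=X+\zeta\nu$ satisfies
$$\dot Y=(F(t,0)-F(t,X))\,\nu+\zeta\dot\nu,\qquad|\dot Y|\le L\,(|Y-w|+6).$$
The speed $F(t,0)$ has cancelled from this bound. Since $|g|\le C/h$ and $|\nabla g|\le C/W$, the derivative of $N$ along characteristics with $|P|\le1$ is at most $CL/h^2$.

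At time $t_1$, (10) gives $N(t_1,x,\nabla v)\le4$. For small $h$, Lemma 3.4 therefore yields
$$N(T,x,\nabla v(T,x))\le4+C\kappa/h^2\le5\qquad\text{almost everywhere.}$$
Let $x\in Q\cap\Sigma(T)$ be such a point with $p=\nabla v(T,x)\ne0$, and put $\nu=p/|p|$ and $y=x+\varsigma h\nu$. By (9), $|y-w-\varsigma h(\nu-e)|\le\delta$. Hence $W(y)\le Ch^2$ and
$$g(y)\ge2-\frac\delta{R^2}+\frac{h(1-e\cdot\nu)}{W(y)}\ge\frac{1-e\cdot\nu}{Ch}.$$
We conclude that $|p|-e\cdot p\le5Ch$. Thus $u(T)$ is $5Ch$-aligned on $Q\supset B_\kappa(z)$, and it remains to choose $h$ with $5Ch\le\eta/2$. □

Lemma 3.5 requires $\int L$ to be small. It does not cover a long final period in which the speed oscillates without net effect. The next lemma shows that alignment survives such a period.

**Lemma 3.6.** *For all $\eta,\ell_0>0$ there is $\kappa\in(0,1)$ with the following property. Let $u$ be an evolution on $[s,T]$ with $\int_s^TL\,dt\le\ell_0$ and $\operatorname{Lip}u(s)\le M$, and let $u(s)$ be $\kappa M$-aligned on $B_r(z)$. Assume that the speeds are $\mathrm C^1$ near $\overline B_r(z)$ and that, for all $t\in[s,T]$,*
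$$\Big|\int_s^tF(\tau,z)\,d\tau\Big|<\kappa r,\qquad\Big|\int_s^t\nabla F(\tau,z)\,d\tau\Big|<\kappa,\qquad\int_s^T\sup_{B_r(z)}|\nabla F(\tau,\cdot)-\nabla F(\tau,z)|\,d\tau<\kappa . \tag{11}$$
*Then $u(T)$ is $\eta M$-aligned on $B_{\kappa r}(z)$.*

*Proof.* We may again assume that the speeds are smooth, and that $z=0$, $r=1$ and $M=e^{-\ell_0}$. Set
$$\zeta(t)=\int_s^tF(\tau,0)\,d\tau,\qquad b(t)=\int_s^t\nabla F(\tau,0)\,d\tau,$$
and let $\omega(\tau)$ be the last integrand in (11). With the direction $e$ of the initial alignment, define
$$\Theta(q)=|q|-e\cdot q,\qquad\psi(y)=\frac\kappa{\kappa+|y|^2},\qquad N_0(t,x,p)=\psi\Big(x+\zeta\frac p{|p|}\Big)\,\Theta(p-|p|b).$$

We have $|D^i\psi|\le C\psi\,(\kappa+|y|^2)^{-i/2}$ for $i=1,2$, and $|\zeta|,|b|<\kappa$. Hence $\nu\mapsto\psi(x+\zeta\nu)\Theta(\nu-b)/\psi(x)$ differs from $\Theta$ by $O(\sqrt\kappa)$ in $\mathrm C^2$ near the unit sphere, uniformly in $t$ and $x$. For $\Theta$, the expression in (4) equals $1$. Thus $N_0(t,x,\cdot)$ is convex if $\kappa$ is small.

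Consider a characteristic with $|P|\le1$, and put $Y=X+\zeta\nu$ and $q=P-|P|b$. By (7),
$$|\dot Y|\le L(|Y|+2\kappa),\qquad|\dot q|\le|\nabla F(t,X)-\nabla F(t,0)|+\kappa L .$$
The first bound gives $\frac d{dt}\psi(Y)\le C_1L\psi(Y)$. In the second, the difference of the gradients is at most $\omega$ if $|X|<1$. If $|X|\ge1$, it is at most $2L$, while $\psi(Y)\le4\kappa$. Since $\Theta$ is non-negative and $2$-Lipschitz,
$$\frac d{dt}N_0\le C_1LN_0+2\omega+C\kappa L .$$

At time $s$, we have $N_0(s,x,\nabla u)\le2\kappa$. This follows from the alignment in $B_1(0)$ and from $\psi\le\kappa$ outside. Lemma 3.4, applied to $\exp(-C_1\int_s^tL)\,N_0$, gives $N_0(T,x,\nabla u)\le C(\ell_0)\kappa$.

For $x\in B_\kappa(0)$, the factor $\psi$ is at least $1/2$. Moreover, $\Theta(p)\le\Theta(p-|p|b)+2\kappa$ for $|p|\le1$. So $u(T)$ is $C'(\ell_0)\kappa$-aligned on $B_\kappa(0)$, and the claim follows for small $\kappa$. □

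## 4. Continuity of the Shape Gradient and Convergence

We can now pass from alignment on small balls to a global statement. It concerns all functions that any descent method could produce with a given path length.

**Definition 4.1.** For $\Lambda>0$, the *reachable set* $\mathcal R_\Lambda$ is the closure under uniform convergence of
$$\Big\{S^{F_k}_{t_k}\cdots S^{F_1}_{t_1}u_0\ :\ k\in\mathbb N,\ F_i\in\mathcal H,\ t_i\ge0,\ \sum_it_i\|F_i\|\le\Lambda\Big\}.$$

All its elements agree with $u_0$ outside a fixed ball. By (2), their Lipschitz constants are at most $M=e^{C_{\mathcal H}\Lambda}(1+\operatorname{Lip}u_0)$. Hence $\mathcal R_\Lambda$ is compact.

**Theorem 4.2.** *Let Assumption 2.1 hold. If $u^m\in\mathcal R_\Lambda$ and $u^m\to u$ uniformly, then*
$$|\nabla u^m|\rightharpoonup|\nabla u|\qquad\text{weakly-}*\text{ in }\mathrm L^\infty(\mathbb R^n).$$

*Proof.* The weak-$*$ topology is metrisable on bounded sets. By a diagonal argument, it thus suffices to treat finite compositions $u^m$. After reparametrising time and appending a step with zero speed, $u^m$ is the final value of an evolution $u^m(t)$ on $[0,T]$, $T=\Lambda$, with $u^m(0)=u_0$ and $\|F^m(t)\|\le1$.

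Let $\mu$ be the weak-$*$ limit of a subsequence of $|\nabla u^m|$. Since $\nabla u^m\rightharpoonup\nabla u$, we have $\mu\ge|\nabla u|$, and we must prove equality. By the Arzelà-Ascoli theorem, we may assume that
$$\xi^m(t,x)=\int_t^TF^m(\tau,x)\,d\tau$$
converges uniformly to some $\xi$, and that $\nabla\xi^m\to\nabla\xi$ locally uniformly on $[0,T]\times(\mathbb R^n\setminus Z)$.

Almost every $x_0\notin Z$ has the following properties:

- It is a Lebesgue point of $\mu-|\nabla u|$.
- The set $\partial u_0(x_0)$ is a singleton.
- For every rational $t$, the equality $\xi(t,x_0)=0$ implies $\nabla\xi(t,x_0)=0$.

The last property holds because the gradient of a Lipschitz function vanishes almost everywhere on its zero set. Fix such a point. Let $t_*\in[0,T]$ be the smallest time for which $\xi(\cdot,x_0)=0$ on $[t_*,T]$. By continuity and $\xi(T,\cdot)=0$, also $\nabla\xi(\cdot,x_0)=0$ on $[t_*,T]$.

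Let $\eta>0$. Take $\kappa_1$ from Lemma 3.6 for $\eta$ and $\ell_0=C_{\mathcal H}\Lambda$. Then take $\kappa_2$ from Lemma 3.5 with $\kappa_1$ in place of $\eta$. We claim that, for every small $r$ and all sufficiently large $m$,
$$u^m(t_*)\text{ is }\kappa_1M\text{-aligned on a ball }B_{\kappa_2r}(z_m)\text{ with }|z_m-x_0|\le5r. \tag{12}$$
If $t_*=0$, this holds with $z_m=x_0$, since $\nabla u_0$ is continuous at $x_0$. If $t_*>0$, there is $s<t_*$ with $C_{\mathcal H}(t_*-s)\le\kappa_2$ and $\xi(s,x_0)\ne0$. As $\int_s^{t_*}F^m(\tau,x_0)\,d\tau\to\xi(s,x_0)$, Lemma 3.5 on $[s,t_*]$ gives (12) for $r<|\xi(s,x_0)|$.

Next, let $\omega(r)$ be the supremum of $|\nabla F(x)-\nabla F(x_0)|$ over $\|F\|\le1$ and $|x-x_0|\le6r$. Then $\omega(r)\to0$ as $r\to0$. We expand the speeds around $x_0$ and use that $\xi$ and $\nabla\xi$ vanish there on $[t_*,T]$. On this interval and for the ball in (12), the three quantities in (11) are at most
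$$5rT\omega(r)+o(1),\qquad T\omega(r)+o(1),\qquad2T\omega(r)$$
as $m\to\infty$. If $5T\omega(r)<\kappa_1\kappa_2$, Lemma 3.6 therefore applies for large $m$. It shows that $u^m$ is $\eta M$-aligned on $B_{\kappa_1\kappa_2r}(z_m)$.

Along a further subsequence, the centres converge and the directions tend to some $e$. In the limit,
$$\mu-|\nabla u|\le\mu-e\cdot\nabla u\le\eta M$$
almost everywhere on a ball of radius $\kappa_1\kappa_2r$ inside $B_{6r}(x_0)$. Such a ball exists for every small $r$, and it fills a fixed fraction of $B_{6r}(x_0)$. As $x_0$ is a Lebesgue point, $(\mu-|\nabla u|)(x_0)\le\eta M$. Letting $\eta\to0$ finishes the proof. □

By the coarea formula and lower semicontinuity, it follows that the perimeters of $\{u^m>c\}$ in $D$ converge to those of $\{u>c\}$ in $\mathrm L^1(\mathbb R)$ as functions of $c$. For the descent method, we need the following consequence.

**Corollary 4.3.** *Under Assumptions 2.1 and 2.2, the maps $G$ and $V$ are uniformly continuous from $\mathcal R_\Lambda$ to $\mathcal H$.*

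*Proof.* If $u^m\to u$ in $\mathcal R_\Lambda$, then $f_{u^m}|\nabla u^m|\rightharpoonup f_u|\nabla u|$ in $\mathrm L^1(D)$ by Theorem 4.2. The unit ball of $\mathcal H$ is relatively compact in $\mathrm C(\overline D)$, so the integrals in (5) converge uniformly on it. Hence $G$ is continuous on the compact set $\mathcal R_\Lambda$. The projection onto $\mathcal K$ is non-expansive. □

We are ready for the main result on the algorithm. Let us write $\Delta=J(u_0)-\inf J$.

**Theorem 4.4.** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal K\subset\mathcal H$ be any closed convex cone. Then every line search in Algorithm 1 terminates. For each $\varepsilon>0$ there is a number $k(\varepsilon)$ such that*
$$\min_{k\le k(\varepsilon)}\|F_k\|\le\varepsilon .$$
*This number depends on $J$, $\mathcal H$, $u_0$ and $\gamma$, but not on $\mathcal K$. In particular, $\liminf_k\|F_k\|=0$. If $\sum_kt_k\|F_k\|<\infty$, then $u_k$ converges uniformly to a stationary function.*

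*Proof.* By Lemma 2.3, Corollary 4.3 and (6), the function $t\mapsto J(S_t^{F_k}u_k)$ has derivative $-\|F_k\|^2$ at $t=0$. So the line search terminates. If $F_k=0$, it accepts $t=1$ and the iteration stays constant.

Set $\Lambda=1+\Delta/(\gamma\varepsilon)$. By Corollary 4.3, there is $\delta\in(0,1]$ such that
$$\|G(v)-G(v')\|\le(1-\gamma)\varepsilon\quad\text{for all }v,v'\in\mathcal R_\Lambda\text{ with }\|v-v'\|_\infty\le C_{\mathcal H}M\delta .$$
Neither $G$ nor $\mathcal R_\Lambda$ involves $\mathcal K$, so $\delta$ is independent of it.

Suppose that $\|F_i\|>\varepsilon$ for all $i\le k$. The Armijo inequalities give
$$\sum_{i<k}t_i\|F_i\|\le\frac\Delta{\gamma\varepsilon}=\Lambda-1 .$$
If $t\|F_k\|\le\delta$, the trial evolution up to time $t$ thus stays in $\mathcal R_\Lambda$. By (2), it also stays within distance $C_{\mathcal H}M\delta$ of $u_k$. Lemma 2.3 yields
$$J(S_t^{F_k}u_k)-J(u_k)\le-t\|F_k\|^2+t(1-\gamma)\varepsilon\|F_k\|\le-\gamma t\|F_k\|^2 .$$
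Every such $t$ is acceptable, so $t_k\|F_k\|\ge\min(\varepsilon,\delta/2)$. The step therefore lowers the cost by at least $\gamma\varepsilon\min(\varepsilon,\delta/2)$, and we can take
$$k(\varepsilon)=\frac{\Delta}{\gamma\varepsilon\min(\varepsilon,\delta/2)} .$$
Since a vanishing $F_k$ stays zero, this implies $\liminf_k\|F_k\|=0$.

If the total length is finite, all iterates lie in one reachable set and form a Cauchy sequence by (2). Continuity of $V$ shows that the limit is stationary. □

The conclusion $\liminf_k\|F_k\|=0$ tolerates occasional reinitialisation. Suppose that $u_k$ may be replaced by any function that satisfies the condition on $u_0$, subject to two rules. Consecutive replacements are separated by a path length of at least $\Lambda_0>0$, and each gives back at most half of the decrease gained since the previous one. If $\|F_k\|\ge\varepsilon$ held for all large $k$, every later cycle would lower the cost by at least $\gamma\varepsilon\Lambda_0/2$. There would then be a last replacement, after which Theorem 4.4 gives a contradiction.

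If the total length is infinite, the transition layer may become arbitrarily steep. For costs with continuous sensitivities, we can still describe a limit.

**Corollary 4.5.** *In addition to the hypotheses of Theorem 4.4, let $f_u=q_{\chi(u)}\,\chi'(u)$ for a smoothed Heaviside function $\chi$. Assume that $\rho\mapsto q_\rho$ is continuous from $\mathrm L^\infty(D;[0,1])$ with the weak-$*$ topology to $\mathrm C(\overline D)$. Assume also that every $\varphi\in\mathrm C_c^\infty(D\setminus B)$ agrees on $D$ with an element of $\mathcal K$.*

*Then a subsequence of $\rho_k=\chi(u_k)$ converges weakly-$*$ to some $\rho$, and along it $\nabla\rho_k\to0$ in $\mathrm L^1_{\mathrm{loc}}(U)$, where*
$$U=\{x\in D\setminus B:q_\rho(x)\ne0\}.$$
*In particular, $\rho$ is locally constant on $U$.*

*Proof.* Choose a subsequence with $F_k\to0$ and $\rho_k\rightharpoonup\rho$. Let $\varphi\in\mathrm C_c^\infty(U)$ be non-negative, with $q_\rho$ of one sign on its support. Applying (6) to $\pm\varphi$ gives $\int_Dq_{\rho_k}\varphi\,|\nabla\rho_k|\,dx\to0$. Since $q_{\rho_k}\to q_\rho$ uniformly, $\int_D\varphi\,|\nabla\rho_k|\,dx\to0$. □

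Thus interfaces of the limit in $D$ can only lie where the sensitivity vanishes or on the forbidden region. This is the first-order optimality condition of the constrained shape problem.

Finally, let us replace the line search by a fixed step length $\tau$. We set $u_{k+1}=S^{F_k}_\tau u_k$ with $F_k=V(u_k)$, and interpolate by $u^\tau(t)=S^{F_k}_{t-k\tau}u_k$ and $F^\tau(t)=F_k$ on $[k\tau,(k+1)\tau)$.

**Theorem 4.6.** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal K\subset\mathcal H$ be a closed convex cone. Every sequence $\tau\to0$ has a subsequence along which $u^\tau\to u$ uniformly and $F^\tau\to F$ in $\mathcal H$, both uniformly on bounded time intervals. The speed $F\colon[0,\infty)\to\mathcal H$ is continuous, and $u$ is a global viscosity solution of*
$$\partial_tu=F\,|\nabla u|,\qquad F(t)=V(u(t)),\qquad u(0)=u_0 .$$
*For all $t\ge0$, it satisfies*
$$J(u(t))+\int_0^t\|F(s)\|^2\,ds=J(u_0).$$

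*Proof.* Fix $T>0$ and set $\Lambda=1+\sqrt{(T+1)(\Delta+1)}$. Let $\tau\le1$ be so small that $\tau\|G\|\le1$ on $\mathcal R_\Lambda$. If $\sum_{i<k}\tau\|F_i\|\le\Lambda-1$, then step $k$ stays in $\mathcal R_\Lambda$. By Lemma 2.3 and Corollary 4.3,
$$J(u_{k+1})-J(u_k)\le-\tau\|F_k\|^2+\tau\,\omega(\tau),$$
where $\omega(\tau)\ge0$ is independent of $k$ and tends to zero with $\tau$.

Suppose that $(T+1)\omega(\tau)\le1$ and $k\tau\le T$. Summation gives $\sum_{i\le k}\tau\|F_i\|^2\le\Delta+1$. The Cauchy-Schwarz inequality then gives $\sum_{i\le k}\tau\|F_i\|\le\Lambda-1$. By induction, $u^\tau(t)\in\mathcal R_\Lambda$ for all $t\le T$.

The functions $u^\tau$ are therefore equi-Lipschitz on $[0,T]\times\mathbb R^n$, and a subsequence converges uniformly to some $u$. A diagonal argument handles all $T$ at once. By uniform continuity of $V$, the speeds $F^\tau$ converge uniformly on $[0,T]$ to the continuous function $F=V(u)$. By (2), $u$ is the viscosity solution with this speed. The energy identity follows from Lemma 2.3 and (6). □

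## 5. Examples and Limitations

Let us conclude by examining the hypotheses. The first example shows that Theorem 4.4 is false for sharp costs, even without a forbidden region.

**Example 5.1.** Let $D=(-3,3)\times(0,1)^{n-1}$. Let $\mathcal K=\mathcal H$ be spanned by a smooth speed field $F^*\ge0$ that equals $1$ within distance $2$ of $D$, and set $\|F^*\|^2=2$. Consider the sharp cost $\int_{\Omega\cap D}q(x_1)\,dx$, where $q$ is continuous, $q=-3$ for $|x_1|\le1/2$ and $q=2$ for $|x_1|\ge1$.

For $0<w\le1/3$, the shape
$$\Omega^w=\{w<|x_1|<4/3-w\}$$
has shape derivative $-2$ in the direction $F^*$. Its steepest-descent speed is thus $F^*$. A step of length $t\le1$ changes the cost by $-2t$ if $t\le w$. If $t\ge w$, the central gap closes and the change is $4t-6w$.

Start with $w_0=1/3$. If $w_k=4^{-k}/3$, all trial steps $t\ge4^{-k}/2=3w_k/2$ are rejected, while $t=3w_k/4$ is accepted. The next shape in $D$ is $\Omega^{w_{k+1}}$ with $w_{k+1}=w_k/4$. Hence the gap never closes, and $\|F_k\|=\sqrt2$ for all $k$ and every $\gamma\in(0,1)$. With any smoothed Heaviside function and the signed distance function as $u_0$, Theorem 4.4 applies to the same data.

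The second example shows that a Lipschitz bound on the speeds is not enough for Theorem 4.2.

**Example 5.2.** Let $u_0(x)=x_2$ and $F^m(x)=m^{-1}\sin(mx_1)$, cut off far from $D$. In $D$, the solution at time $1$ has the form $u^m=x_2+m^{-1}\phi(mx_1)$ with a periodic Lipschitz function $\phi$. By (3), $\phi$ has the sign of the sine, so it is not constant. Thus $u^m\to u_0$ uniformly, but $|\nabla u^m|$ converges weakly in $D$ to the mean of $\sqrt{1+(\phi')^2}$, which exceeds $1$.

Several questions remain open. The space $\mathrm H^1(D)$ itself does not consist of Lipschitz functions and is not covered. Its finite-element subspaces are covered, but the iteration bound may depend on the mesh. The bound comes from compactness and is not explicit, and we have not analysed errors in the solution of (1). We have also not shown that the whole sequence $\|F_k\|$ always tends to zero, that the flow in Theorem 4.6 is unique, or that the limit in Corollary 4.5 takes only the values $0$ and $1$.
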